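# Vector and componentwise message passing for high rank tensors under sparse sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

**In the dense limit of high rank tensor completion, belief propagation can pass messages about whole vectors or about their separate components. The second choice leads to G-AMP. We ask whether the two are equivalent. We derive the state evolution of the vector algorithm rigorously: at each step it maximizes a one-node free energy globally. For the Ising prior on homogeneous graphs with weak side information, it reaches the same fixed point as G-AMP. The predicted hard phases are therefore hard for all local algorithms. On inhomogeneous graphs the equivalence fails. With spatially coupled sampling, vector messages attain the replica prediction for the optimal overlap, and the Shannon bound, in time linear in the number of vectors. No coupling of the sampling graph does this for G-AMP, whose state evolution cannot recover more than five Ising variables per measurement.**

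## 1 Introduction

Let $x_1,\dots,x_N\in\mathbb R^M$ have independent components with law $P_{\rm pri}$. For each $p$-plet $e$ of a sampling graph, $p\ge2$, one observes

$$y_e=\pi_e+\xi_e,\qquad \pi_e=\frac{\lambda}{\sqrt M}\sum_{\mu=1}^M\prod_{i\in e}x_{i\mu},\qquad \xi_e\sim\mathcal N(0,1).\tag{1}$$

Cavaliere, Nagasawa, Yokoi, Obuchi and Yoshino [1] study this problem when each vector is measured $\alpha M$ times. They work in the *dense limit*, where $N\to\infty$ and then $M\to\infty$.

The model has two factor graphs. One has the vectors $x_i$ as variable nodes and is locally a tree. The other has the components $x_{i\mu}$ as variable nodes. Sec. 4.1 of [1] expects belief propagation (BP) to be asymptotically exact on both. The second graph is then used to derive G-AMP and to locate the hard phases.

Is anything lost by splitting the vectors into components? The question matters in the dense limit, because for a finite alphabet an iteration of *vector BP* costs $Ne^{O(M)}$ operations, which is linear in $N$. We answer it in four steps.

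- Theorem 1 gives the state evolution (SE) of vector BP, even when the number of iterations diverges before $M$.
- Theorem 2 bounds what the SE of G-AMP can achieve, uniformly over sampling designs.
- Theorem 3 shows that the two algorithms agree on the Ising phase diagrams of [1].
- Theorem 4 shows that spatial coupling removes the hard phase for vector BP. By Theorem 2, it does not do so in general for G-AMP.

As a consequence, a coupled version of the error correcting code of [1] approaches capacity with a linear-time decoder.

Statements about vector BP concern the algorithm itself. Statements about G-AMP concern its SE, which we take from the derivation in [1] and do not prove.

Sec. 2 sets up the model. Sec. 3 solves the inference problem of one variable node, and Sec. 4 iterates the solution. Sec. 5 treats specific models and Sec. 6 concludes. The appendices contain the technical lemmas.

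## 2 Formulation and Related Work

### 2.1 Notation, Graphical Models, and Order Parameters

**Technical assumptions.** The prior is symmetric, has unit variance and is supported in $[-K,K]$. Unless stated otherwise, $0<\lambda<\infty$. Logarithms are natural. Constants $C$ do not depend on $M$.

**Designs.** A *design* consists of a finite set of types $z$ with fractions $n_z>0$, and a weight $\gamma_\tau\ge0$ for each $p$-tuple of types $\tau$. There are $n_zN+O(1)$ variable nodes of type $z$ and $\lfloor\gamma_\tau NM\rfloor$ function nodes of type $\tau$. The $k$-th arms of these function nodes are spread as evenly as possible over the variable nodes of type $\tau_k$, and otherwise at random. The number of measurements per unknown is $\gamma=\sum_\tau\gamma_\tau$. The model of [1] has one type and $\gamma=\alpha/p$.

A node of type $z$ also receives side information $Y_i=h_zx_i+\sqrt{h_z}\,g_i$, with $g_i$ standard Gaussian. We allow $h_z=0$, and $h_z=\infty$ means that the vector is *known*. A small $h$ plays the role of the uninformative initialization of [1].

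**Vector BP.** Let $P_i$ be the law of $x_i$ given $Y_i$. Start from $\phi^0_{i\to e}=P_i$ and iterate

$$\phi^{t+1}_{i\to e}(dx_i)\propto P_i(dx_i)\prod_{e'\in\partial i\setminus e}\int e^{-(y_{e'}-\pi_{e'})^2/2}\prod_{j\in e'\setminus i}\phi^t_{j\to e'}(dx_j).$$

The estimate $\hat x_i^{t+1}$ is the mean of the same expression with the product taken over all of $\partial i$.

For fixed $M$ and $t$, the depth-$t$ neighbourhood of a node is a tree with probability tending to one. On this event $\hat x_i^t$ is the posterior mean given the data in that neighbourhood. Vector BP therefore has the least mean square error among *local algorithms* of depth $t$, that is, among all estimators using only those data.

**Order parameters.** The overlap is $\mathbb E[x_i\cdot\hat x_i^t]/M$, averaged over the nodes of type $z$. On a tree it is one minus the mean square error. Let $\underline m_z^t$ and $\overline m_z^t$ be its lower and upper limits in the dense limit. For $t=\infty$, we take the supremum over $t$ after $N\to\infty$ and before $M\to\infty$.

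For a scalar $x\sim P_{\rm pri}$ and a standard Gaussian $g$, define

$$\psi(A)=\frac A2-I(x;\sqrt A\,x+g),\qquad f=2\psi',\qquad S(m)=\inf_{A\ge0}\Big[\psi(A)-\frac{Am}2\Big].$$

Thus $f(A)$ is the overlap of the scalar channel and $S$ is the entropic part of the free energy. The interaction part is built from

$$\Psi(u)=-\tfrac12\log(1-ru),\qquad r=\frac{\lambda^2}{1+\lambda^2}.$$

Up to sign and an additive constant, the replica free energy of [1] is

$$\Phi_{\rm RS}(m)=S(m)+\frac\alpha p\,\Psi(m^p).\tag{2}$$

Its smallest maximizer on $[0,1]$ is denoted by $m_{\rm RS}$. This is the overlap that [1] predicts for the Bayes-optimal estimator.

### 2.2 Symmetries

*Replicas* of a vector are independent samples from its posterior. The true vector can be taken as one of them.

On a rooted tree, the joint law of the replicas of the root is invariant under simultaneous signed permutations of the components. For a permutation, apply it to every vector. To flip component $\mu$ of the root, also flip it in one child of each function node below the root, and continue recursively. Transform the side information in the same way. These operations preserve the prior and every $y_e$.

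### 2.3 Related Work

**BP and its approximations.** For scalar variables, BP on sparse graphs of large degree has the same SE as its Gaussian approximation [2, 3]. AMP is optimal among first order methods in several standard models [4]. Approximate schemes that update a whole tensor row at once appear in [5, 6]. We know of no earlier analysis of exact BP for (1), where the dimension of a node grows with its degree.

**Linear estimation.** The problem of a single node resembles CDMA. The free energy of CDMA was predicted in [7] and proved in [8, 9]. Sec. 3.2 uses the adaptive interpolation method of [10]. Here the measurement vectors are themselves known only through posteriors, which need not factorize.

**Spatial coupling.** Coupling raises the threshold of message passing to the optimal one for codes [11], compressed sensing [12, 13] and sparse superposition codes [14]. The shift argument of Sec. 5.2 is adapted from [15]. In [12–14] one is free to choose the weight of each component in each measurement. In tensor completion one can only choose which entries to observe, and this is why G-AMP behaves differently. Its failure resembles the pinning of discontinuous fronts in [16].

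## 3 Free Energy of a Variable Node

### 3.1 Basic formalism

A *star* consists of a vector $x$ drawn from the prior and at most $CM$ measurements

$$y_e=\lambda\,v_e\cdot x/\sqrt M+\xi_e .$$

Each $v_e$ has bounded i.i.d. components of unit variance and comes with data $D_e$. The pairs $(v_e,D_e)$ are independent of each other, of $x$ and of the noise. We assume that the replicas $v_e^0,v_e^1,\dots$ given $D_e$ have the symmetry of Sec. 2.2, and we put $Q_e=\mathbb E[v_e^0\cdot v_e^1]/M$. On a tree, $v_e$ is the componentwise product of the children of $e$, and $D_e$ is the data of their subtrees.

A sequence of stars is *convergent* if

$$\max_e\mathbb E\Big|\frac{v_e^0\cdot v_e^1}M-Q_e\Big|\to0\quad\text{and}\quad\frac1M\sum_e\delta_{Q_e}\to\nu\ \text{ weakly}.$$

We then set $U(m)=\int\Psi(mQ)\,\nu(dQ)$, a smooth, convex and nondecreasing function.

Keep each $y_e$ independently with probability $\theta$, and give $x$ side information of strength $h$. Let $D(\theta,h)$ consist of these observations and all the $D_e$. For replicas $x^0,x^1$ given $D(\theta,h)$, put

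$$m(\theta,h)=\mathbb E\,\frac{x^0\cdot x^1}M,\qquad \omega(\theta,h)=\mathbb E\Big|\frac{x^0\cdot x^1}M-m(\theta,h)\Big| .$$

The function $m$ is nondecreasing in both arguments. A superscript $\setminus e$ means that $y_e$ is deleted, and $H$ denotes differential entropy. The next two lemmas are proved in Appendices B and C.

**Lemma 1.** Fix $\delta\in(0,1]$. Uniformly over all stars, all $\theta$ and bounded $h\ge0$,
$$\omega(\theta,h)\le C\sqrt{m(\theta,h+\delta)-m(\theta,h)}+o(1).$$

**Lemma 2.** Consider a convergent sequence of stars. Let $e$, $\theta<1$ and $h$ depend on $M$, with $\omega(\theta,h)/(1-\theta)\to0$. Then
$$\tfrac12\log\big(2\pi \mathrm e(1+\lambda^2)\big)-H(y_e\mid D^{\setminus e})=\Psi\big(m(\theta,h)Q_e\big)+o(1).$$

### 3.2 Total free energy

Write $H_0=\frac12\log(2\pi\mathrm e(1+\lambda^2))$ and define

$$F(\theta,h)=\frac h2-\frac1M I\big(x;D(\theta,h)\big)+\frac\theta M\sum_e\big[H_0-H(y_e\mid x,D_e)\big].$$

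By (A1), and by differentiating in the probabilities of keeping the measurements,

$$F(0,h)=\psi(h),\qquad\partial_hF=\frac m2,\qquad\partial_\theta F=\frac1M\sum_e\big[H_0-H(y_e\mid D^{\setminus e})\big].\tag{3}$$

Each bracket in the last sum lies in $[0,\Psi(1)]$. Hence $F$ is uniformly Lipschitz. It is also convex in $h$.

**Proposition 3.** For a convergent sequence of stars,

$$F(\theta,h)\to F_\infty(\theta,h)=\max_{0\le m\le1}\Big[S(m)+\frac{hm}2+\theta U(m)\Big].\tag{4}$$

*Proof.* We have $\int_0^\infty[m(\theta,h+\delta)-m(\theta,h)]\,dh\le\delta$. Lemma 1, with $\delta$ arbitrarily small, gives $\omega\to0$ in measure on bounded sets. By Lemma 2, the bounded function ${\rm err}=\partial_\theta F-U(m)$ tends to zero in $L^1$ on bounded sets.

Fix $\theta_0>0$ and $h$. Given a control $s(\theta)\in[0,1]$ and $\epsilon\in[0,\epsilon_0]$, consider the path

$$h_\epsilon(\theta)=h+\epsilon+2\int_\theta^{\theta_0}U'(s(\theta'))\,d\theta'.$$

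Integrating (3) along it gives

$$F(\theta_0,h+\epsilon)=\psi(h_\epsilon(0))+\int_0^{\theta_0}\big[U(m)-mU'(s)+{\rm err}\big]\,d\theta .\tag{5}$$

We use a constant control, and the feedback control $s(\theta)=m(\theta,h_\epsilon(\theta))$. The latter defines an ODE, which has a unique solution because $m$ is Lipschitz at fixed $M$. Since $m$ and $U'$ are nondecreasing, the map $\epsilon\mapsto h_\epsilon(\theta)$ does not contract distances in either case. The error term therefore vanishes after averaging over $\epsilon$.

For constant $s$, convexity gives $U(m)-mU'(s)\ge U(s)-sU'(s)$. Also $\psi(A)\ge S(s)+As/2$. So the main terms of (5) are at least $S(s)+hs/2+\theta_0U(s)$.

For the feedback control, Jensen's inequality for $\psi$ bounds the main terms by

$$\max_s\Big\{\psi\big(h+\epsilon+2\theta_0U'(s)\big)+\theta_0\big[U(s)-sU'(s)\big]\Big\}.$$

Now use $\psi(A)=\max_m[S(m)+Am/2]$ and $U(s)+(m-s)U'(s)\le U(m)$. The bound is at most $F_\infty(\theta_0,h+\epsilon)$. Letting $\epsilon_0\to0$ proves (4). ∎

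### 3.3 The order parameter

**Proposition 4.** Consider a convergent sequence of stars and $h\ge0$. Let $m_-$ and $m_+$ be the smallest and largest maximizers in (4) at $(1,h)$.

(a) If $h_M\to h$, then $\limsup m(1,h_M)\le m_+$.

(b) There are $\theta_M$ such that $\omega(\theta_M,h)\to0$ and $\liminf m(\theta_M,h)\ge m_-$.

*Proof.* The quantity $2[F(\theta,h+\delta)-F(\theta,h)]/\delta$ lies between $m(\theta,h)$ and $m(\theta,h+\delta)$. By (4), its limit is at least every maximizer at $(\theta,h)$ and at most every maximizer at $(\theta,h+\delta)$. Limits of maximizers are maximizers, and the convergence in (4) is locally uniform. This proves (a). It also shows that

$$\liminf m(\theta,h+\delta)\ge\text{every maximizer at }(\theta,h).\tag{6}$$

For (b), if $\int Q\,d\nu=0$, take $\theta_M=0$. Then $m_-=f(h)$ and the posterior is a product measure.

Suppose $\int Q\,d\nu>0$. We must remove the extra side information in (6). Let

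$$I_e=H\big(y_e\mid D^{\setminus e}(\theta,h)\big)-H\big(y_e\mid D^{\setminus e}(\theta,h+\delta)\big).$$

By (3), $\int_0^1M^{-1}\sum_eI_e\,d\theta\le\delta/2$.

Couple the two observations as in Appendix A. Then $I_e$ is the expected relative entropy between the two conditional laws of $y_e$. Let $\Delta_e$ be the difference of their means. Since $\mathbb Ey_e^4\le C$, inequality (A3) and Cauchy–Schwarz give $\mathbb E\Delta_e^2\le C\sqrt{I_e}$.

Once $y_e$ is deleted, $\mathbb E[v_e\mid D_e]$ is independent of both posterior means of $x$. By symmetry its covariance is $Q_e$ times the identity. Hence

$$\mathbb E\Delta_e^2=\lambda^2Q_e\big[m^{\setminus e}(\theta,h+\delta)-m^{\setminus e}(\theta,h)\big].$$

Moreover $m\ge m^{\setminus e}$ and $\sum_e(m-m^{\setminus e})=\theta\,\partial_\theta m$, whose integral over $\theta$ is at most one. Summing over $e$ gives

$$\int_0^1\big[m(\theta,h+\delta)-m(\theta,h)\big]\,d\theta\le C\sqrt\delta+o(1).$$

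Choose $\theta_M\ge1-\delta^{1/4}$ at which the integrand is at most $C\delta^{1/4}+o(1)$. Lemma 1 gives $\limsup\omega(\theta_M,h)\le C\delta^{1/8}$. By (6), $\liminf m(\theta_M,h)+C\delta^{1/4}$ is at least a maximizer at $(1-\delta^{1/4},h)$. Now let $\delta\to0$ slowly with $M$. ∎

## 4 Message Passing Algorithms

### 4.1 State evolution of vector BP

For a profile $q=(q_z)$, define

$$U_z(m;q)=\frac1{n_z}\sum_{\tau}\ \sum_{k:\,\tau_k=z}\gamma_\tau\,\Psi\Big(m\prod_{l\ne k}q_{\tau_l}\Big).$$

Known types are held at overlap one. For the other types, start from $q_z^0=f(h_z)$ and iterate

$$q_z^{t+1}=T_z(q^t):=\min\ \operatorname*{argmax}_{0\le m\le1}\Big[S(m)+\frac{h_zm}2+U_z(m;q^t)\Big].\tag{7}$$

The derivative $U_z'(m;q)$ in $m$ is nondecreasing in $q$, so $T$ is monotone by Lemma 5 of Appendix A. By (A2), $q^1\ge q^0$. Hence $q^t$ increases to a limit $q^\infty$. Each $q_z^\infty$ is a maximizer for the profile $q^\infty$, and $T(q^\infty)\ge q^{t+1}$ for all $t$. Therefore $T(q^\infty)=q^\infty$.

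**Theorem 1.** For every design and every $t\in\{0,1,\dots,\infty\}$,

$$q_z^t(h)\le\underline m_z^t\le\overline m_z^t\le\lim_{\eta\downarrow0}q_z^t(h+\eta).$$

Here $\eta$ is added to every $h_z$. Since $q^t(h+\eta)$ is monotone in $\eta$, the bounds coincide at all but countably many points of each such line.

*Proof.* We prove the bounds uniformly over the trees that can occur. A node together with the subtrees below it is a star, by Sec. 2.2. In this star $Q_e$ is the product of the mean overlaps of the children of $e$. If the overlaps of all children concentrate uniformly, so do those of the $v_e$, by (A4). Every sequence of such stars then has a convergent subsequence. At leaves and at known nodes, concentration is the law of large numbers.

*Lower bound.* We claim that measurements can be discarded from a depth-$t$ tree so that the overlap of the root concentrates, with mean at least $q_z^t-o(1)$. The claim holds for $t=0$.

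Assume it for $t$, and apply it to every child of the root in any sequence of depth-$(t+1)$ trees. Along a convergent subsequence, $U'\ge U_z'(\cdot\,;q^t)$. Lemma 5 gives $m_-\ge q_z^{t+1}$, and Proposition 4(b) proves the claim for $t+1$.

Discarding data cannot increase the mean overlap. This proves the lower bound for finite $t$, and hence for $t=\infty$.

*Upper bound.* Fix $\eta>0$. Working from the leaves upwards, raise the side information of each unknown node to a value in $[h_z,h_z+\eta/2]$. Averaging Lemma 1 over this interval shows that the value can be chosen with $\omega\le\epsilon_M$. The sequence $\epsilon_M\to0$ depends on neither the tree nor its depth.

Fix a profile $q$, and let $T^\eta$ be the map (7) at $h+\eta$. We claim the following for all large $M$: if the mean overlaps of the children of a node are bounded by $q$, then the mean overlap of the node is at most $T_z^\eta(q)$.

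Otherwise, take a convergent sequence of counterexamples, with side information tending to some $h'\le h_z+\eta/2$. Then $U'\le U_z'(\cdot\,;q)$, and the strict form of Lemma 5 gives $m_+\le T_z^\eta(q)$. Equality is impossible by (A2), because $f$ is strictly increasing. This contradicts Proposition 4(a).

For finite $t$, apply the claim successively to $q^0(h+\eta),\dots,q^{t-1}(h+\eta)$. For $t=\infty$, apply it at every level to the fixed point $q^\infty(h+\eta)$. Raising the side information cannot lower the mean overlap, so the upper bound follows. ∎

### 4.2 Comparison with G-AMP

The SE of G-AMP in Sec. 4.7 of [1], with side information included and sums split by type, is

$$m_z^0=f(h_z),\qquad m_z^{t+1}=f\big(h_z+2U_z'(m_z^t;m^t)\big).\tag{8}$$

For one type, $2U'=\alpha\lambda^2m^{p-1}/(1+\lambda^2(1-m^p))$, as in [1]. The iteration (8) increases to its smallest fixed point $m^\infty$. By (A2), every fixed point of (7) is a fixed point of (8). Hence

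$$q^\infty\ge m^\infty.\tag{9}$$

G-AMP stops when every node is at a stationary point of its own free energy. Vector BP stops only when every node is at a global maximum. The next theorem shows that changing the design cannot in general compensate for this difference.

**Theorem 2.** Let $\lambda\le\infty$ and $m_0\in(0,1)$. Take any design whose unknown types have $h_z\le h<f^{-1}(m_0)$. Let $n_+$ be the sum of $n_z$ over the unknown types with $m_z^\infty>m_0$. Then

$$n_+\big(f^{-1}(m_0)-h\big)\le\gamma\sum_{k=1}^p\frac{r\,m_0^{k-1}}{1-r\,m_0^k}.\tag{10}$$

In particular, for the Ising prior with $h\le1/50$ and $m_0=1/2$, we have $n_+\le5\gamma$ for all $p$ and $\lambda$.

*Proof.* Let $t_z$ be the last time at which $m_z^t\le m_0$. Put $t_z=\infty$ if $m_0$ is never exceeded, and $t_z=-1$ for known types. For a type counted in $n_+$, equation (8) at time $t_z$ gives

$$n_z\big(f^{-1}(m_0)-h\big)\le\sum_\tau\sum_{k:\,\tau_k=z}\gamma_\tau\frac{rQ_{\tau,k}}{1-rm_0Q_{\tau,k}},\qquad Q_{\tau,k}=\prod_{l\ne k}m_{\tau_l}^{t_z}.$$

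Number the arms of each $\tau$ in decreasing order of these times. At the time belonging to the $k$-th arm, the preceding $k-1$ arms still have overlap at most $m_0$. So $Q_{\tau,k}\le m_0^{k-1}$. Summing over $z$ proves (10).

For the Ising prior the posterior variance is at most one, so (A1) gives $f'\le1-f$. Hence $f^{-1}(1/2)\ge\log2$. The sum in (10) is at most $\sum_k2/(2^k-1)\le10/3$, and $(10/3)/(\log2-1/50)<5$. ∎

## 5 Analysis of specific models

### 5.1 Homogeneous graphs

Put $\alpha_*=\sup_{A>0}A^2f'(A)$.

**Theorem 3.** Consider the design with one type.

(a) If $\alpha>\alpha_*$, then $q^\infty(h)=m^\infty(h)$ for all $h$. Always $\alpha_*\le3$, and $\alpha_*<0.73$ for the Ising prior.

(b) For the Ising prior and all $p,\alpha,\lambda$, we have $q^\infty(h)=m^\infty(h)$ for all sufficiently small $h$.

*Proof.* Let $Q=(m^\infty)^{p-1}$. It suffices to show that the objective in (7), at $q=m^\infty$, has only one stationary point. That point is then $m^\infty$, so $T(m^\infty)=m^\infty$ and $q^\infty\le m^\infty$.

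The case $Q=0$ is immediate. Otherwise put $A=\alpha rQ/(1-rmQ)$. The equation $m=f(h+A)$ becomes

$$\frac\alpha A+f(h+A)=\frac1{rQ}.\tag{11}$$

The left side is strictly decreasing wherever $A^2f'(h+A)<\alpha$. This proves the first claim of (a).

In the scalar channel, $A$ times the posterior variance of $x$ is the posterior variance of $g$. So (A1) gives $A^2f'(A)\le\mathbb Eg^4=3$. For the Ising prior,

$$f'(A)=\mathbb E\operatorname{sech}^4(A+\sqrt A\,g)=\frac{e^{-A/2}}{\sqrt{2\pi A}}\int e^{-u^2/2A}\operatorname{sech}^3u\,du\le\sqrt{\frac\pi{8A}}\,e^{-A/2}.$$

Hence $\alpha_*\le\sqrt{\pi/8}\,(3/\mathrm e)^{3/2}<0.73$.

For (b) it remains to treat $\alpha\le1$. Then $\alpha r<1$ and $f(A)\le A$, so (8) gives $m^\infty(h)=O(h)$. All admissible values of $A$ in (11) are therefore $O(h)$. For small $h$ they satisfy $A^2f'(h+A)\le A^2<\alpha$. ∎

Together with Theorem 1, this proves that no local algorithm improves on the Ising G-AMP curves of [1] as $h\downarrow0$. The depth of the algorithm may be any function of $M$.

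The agreement is fragile. Keep the Ising prior, let a fraction $\epsilon$ of the vectors be known, and put $h=0$ on the rest. Mix the two types uniformly, so that $\gamma_\tau=(\alpha/p)\prod_kn_{\tau_k}$.

Then $U_z(m;q)-\alpha\epsilon^{p-1}\Psi(m)$ is nondecreasing in $m$. Since $S\ge-\log2$, it follows that $q^1\to1$ as $\lambda\to\infty$, for all $\alpha,\epsilon>0$.

In contrast, (8) gives $m^{t+1}\le\alpha(\epsilon+m^t)^{p-1}/(1-m^t)$. If $p\ge3$ or $\alpha<1$, this keeps $m^\infty=O(\epsilon)$ for small $\epsilon$, uniformly in $\lambda$.

### 5.2 Spatially coupled graphs

**Theorem 4.** Fix the prior, $p$, $\alpha$, $\lambda$ and $\delta>0$. There is a design with the following properties.

- Every vector is measured $\alpha M+O(1)$ times.
- At most a fraction $\delta$ of the vectors is known, and the others have no side information.
- For some finite $t$, vector BP attains $\underline m_z^t\ge m_{\rm RS}-\delta$ for every type $z$.

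For $p=2$, the known vectors can be replaced by $\delta NM$ additional measurements and side information of any strength $h>0$.

*Proof.* Take $\Gamma$ types of equal size on a ring, and windows $W_s=\{s,\dots,s+w-1\}$. For each $s$, give each $\tau\in W_s^p$ the weight $\alpha/(p\Gamma w^p)$, adding the weights of different windows. Then

$$U_z(m;q)=\frac\alpha w\sum_{s:\,z\in W_s}\mathbb E_s\Psi(m\,q_{\tau_2}\cdots q_{\tau_p}),\tag{12}$$

where under $\mathbb E_s$ the $\tau_l$ are independent and uniform on $W_s$. Let the $w$ types $-w+1,\dots,0$ be known. We call them the seed.

We compare (7) with an iteration on $\mathbb Z$. Hold $u_z=m_{\rm RS}$ for $z\le0$. For $z\ge1$, start from zero and let $u_z^{t+1}$ be the smallest maximizer of $S+U_z(\cdot\,;u^t)$ on $[0,m_{\rm RS}]$.

By Lemma 5 and induction, $u_z^t$ is nondecreasing in $t$ and nonincreasing in $z$. For the same reason $u_z^t\le q_z^t$ for $1\le z\le\Gamma-w$. Let $u$ be the limit as $t\to\infty$, and let $u_\infty=\lim_{z\to\infty}u_z$. For $z\ge1$, the value $u_z$ maximizes $S+U_z(\cdot\,;u)$ on $[0,m_{\rm RS}]$.

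Put $d_z=u_{z-1}-u_z\ge0$, so that $\sum_zd_z\le1$. Put $E_s=\mathbb E_s\Psi(u_{\tau_1}\cdots u_{\tau_p})$. Telescoping gives

$$\Phi_{\rm RS}(m_{\rm RS})-\Phi_{\rm RS}(u_\infty)=\sum_z\big[S(u_{z-1})-S(u_z)\big]+\frac\alpha p\sum_s(E_{s-1}-E_s).$$

The function $\Psi(u_1\cdots u_p)$ has bounded mixed derivatives on $[0,1]^p$. Its increment when all arguments change therefore differs from the sum of the $p$ one-argument increments by at most $C\sum_{k<l}d_{\tau_k}d_{\tau_l}$. By (12), the right side above is at most

$$\sum_{z\ge1}\Big[S(u_{z-1})+U_z(u_{z-1};u)-S(u_z)-U_z(u_z;u)\Big]+C\sum_s\Big(\frac1w\sum_{z\in W_s}d_z\Big)^2 .$$

Every bracket is nonpositive, because $u_z$ is a global maximizer. The last term is at most $C/w$. Thus $\Phi_{\rm RS}(u_\infty)\ge\Phi_{\rm RS}(m_{\rm RS})-C/w$.

Since $m_{\rm RS}$ is the smallest maximizer, $u_\infty>m_{\rm RS}-\delta$ for large $w$. Choose $\Gamma\ge\max(2w,w/\delta)$, then a large $t$, and apply Theorem 1.

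For $p=2$, leave the seed unknown. Give each seed type additional connectivity $\alpha'M$ within itself. Since $h>0$ and $f(A)\ge A/(1+A)$, equation (8) gives $m_z^\infty\ge1-1/(\alpha'r)$ on the seed. This exceeds $m_{\rm RS}<1$ for large $\alpha'$.

By (9), the seed then has $q_z^t\ge m_{\rm RS}$ after finitely many steps, which is all that the comparison requires. The added measurements number at most $\alpha'wNM/(2\Gamma)$, and we take $\Gamma$ large. ∎

The proof needs global maximality because the profile $u$ may jump. Stationarity, which is all that G-AMP provides, does not control the brackets across a jump.

### 5.3 Error correcting code

Sec. 3.5 of [1] reads (1) as a code for a Gaussian channel of capacity $\mathcal C=\Psi(1)=\frac12\log(1+\lambda^2)$. For a discrete prior of entropy $H_{\rm pri}$, the rate is $R=H_{\rm pri}/\gamma$. A seed fixed in advance reduces the rate by a fraction at most $\delta$.

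**Corollary.** Let $\delta>0$. On a coupled design, vector BP attains overlap at least $1-\delta$ in time linear in $N$ in each of the following cases.

(a) The prior is Ising, $\lambda$ and $R<\mathcal C$ are arbitrary, and $p$ is large.

(b) The prior is Ising, $p\ge2$ and $\alpha>0$ are arbitrary, and $\lambda$ is large.

(c) The parameters $p\ge2$, $\lambda$ and $R<\mathcal C$ are arbitrary. The prior gives mass $\rho/2$ to each of $\pm\rho^{-1/2}$ and the remaining mass to zero, with $\rho$ small.

*Proof.* By Theorem 4 it suffices to show that $m_{\rm RS}\to1$. Note that $S\le0$ and $S(1)=-H_{\rm pri}$.

In (a), $\Phi_{\rm RS}(1)=\gamma(\mathcal C-R)>0$. On $[0,1-\delta]$ we have $\Phi_{\rm RS}\le\gamma\Psi((1-\delta)^p)\to0$.

In (b), $\Phi_{\rm RS}(1)\to\infty$, while $\Phi_{\rm RS}$ stays bounded above on $[0,1-\delta]$.

In (c), $H_{\rm pri}\sim\rho\log(1/\rho)$. Take $A=2\kappa H_{\rm pri}$ with $\kappa<1$. Given $x\ne0$, the posterior odds of $x\ne0$ in the scalar channel are $\rho^{1-\kappa+o(1)}$ in probability. So $f(A)\to0$, and

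$$f^{-1}(m)\ge(2-o(1))H_{\rm pri}\quad\text{for every fixed }m\in(0,1).\tag{13}$$

This is the scalar all-or-nothing effect of [17]. Since $S'=-f^{-1}/2$ and $\Psi(m^p)\le m\,\mathcal C$, we get $\Phi_{\rm RS}(m)/H_{\rm pri}\le m(\mathcal C/R-1)+o(1)$ uniformly in $m$. At $m=1$ the left side equals $\mathcal C/R-1>0$. ∎

Case (a) decodes a coupled version of the code of [1] at any rate below capacity, with arbitrarily small bit error. Case (b) shows that the threshold $\alpha_s=0$ found there can be approached by an algorithm.

By Theorem 2, the SE of G-AMP cannot exceed five bits per measurement in either case, on any design. The capacity exceeds five bits as soon as $\lambda\ge32$.

Case (c) gives a gap at every noise level. Insert (13) in (10) with $h=0$ and $n_+\to1$, and let $\rho\to0$ and then $m_0\to0$. This limits G-AMP to

$$R\le\frac{\lambda^2}{2(1+\lambda^2)}<\mathcal C .$$

This is the AMP threshold of *uncoupled* sparse superposition codes [14]. Here it persists under every coupling of the sampling graph.

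## 6 Conclusions

Passing from vector messages to componentwise messages replaces a global maximization at each node by a stationarity condition. For the homogeneous Ising model with weak side information, this does not change the fixed point. On inhomogeneous graphs it can change the achievable rate by an unbounded factor, and it decides whether spatial coupling closes the computational gap.

The proofs cover bounded symmetric priors and Gaussian noise. They do not cover the Gaussian prior or the sign output of [1]. Vector BP costs $e^{O(M)}$ per node, so it runs in polynomial time only when $M=O(\log N)$. Whether its performance can be matched in time polynomial in both $N$ and $M$ remains open.

## A Some useful formulas

**Gaussian side information.** Let $x$ be a bounded vector and $Y_s=sx+B_s$, where the Brownian motion $B$ is independent of $x$ and of all other data. Let $\hat x_s$ and $C_s$ be the posterior mean and covariance, and put $m(s)=\mathbb E|\hat x_s|^2/M$. Then $\hat x_s$ is a martingale. The mutual information $I(s)$ between $x$ and the data satisfies [18, 19]

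$$I'(s)=\tfrac12\,\mathbb E\operatorname{tr}C_s,\qquad m'(s)=\mathbb E\|C_s\|_F^2/M.\tag{A1}$$

**Stationarity.** By (A1), $f$ is a strictly increasing bijection from $[0,\infty)$ to $[0,1)$. Comparison with the best linear estimator gives $f(A)\ge A/(1+A)$. We have $S'=-f^{-1}/2$, which tends to $-\infty$ at $m=1$. So for smooth nondecreasing $U$, every maximizer of $S(m)+hm/2+U(m)$ satisfies

$$m=f\big(h+2U'(m)\big)<1.\tag{A2}$$

**Means and relative entropy.** For laws $P,P'$ on $\mathbb R$, let $d^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. Then $d^2\le\min(2,{\rm KL}(P'\|P))$, and Cauchy–Schwarz gives

$$\Big(\int y\,dP'-\int y\,dP\Big)^2\le2d^2\int y^2\,(dP+dP').\tag{A3}$$

**Random permutations.** Let $u,v\in\mathbb R^M$ have bounded entries with averages $\bar u,\bar v$. For a uniform permutation $\sigma$,

$$\mathbb E\Big(\frac1M\sum_\mu u_\mu v_{\sigma(\mu)}-\bar u\bar v\Big)^2\le\frac CM.\tag{A4}$$

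**Lemma 5.** Let $g_1:[0,1]\to[-\infty,\infty)$ be continuous and finite on $[0,1)$. Let $g_2=g_1+k$, where $k$ is finite, continuous and nondecreasing. Then the smallest maximizer of $g_1$ on any interval $[0,b]$ is at most the smallest maximizer of $g_2$ on $[0,1]$. If $k$ is strictly increasing, the same holds for all maximizers.

*Proof.* Suppose the two maximizers satisfy $m_1>m_2$. Then $g_1(m_1)\ge g_1(m_2)$ and $k(m_1)\ge k(m_2)$, and in each case one inequality is strict. So $g_2(m_1)>g_2(m_2)$, a contradiction. ∎

## B Concentration of the overlap

We prove Lemma 1. Use the notation of Appendix A, and put $\Delta=m(h+\delta)-m(h)$. For $s\in[h,h+\delta]$, the martingale property gives $\mathbb E|\hat x_s-\hat x_h|^2\le M\Delta$.

**Thermal fluctuations.** By (A1), some $s\in[h,h+\delta]$ has $\mathbb E\|C_s\|_F^2\le M/\delta$. Let $u\in[-K,K]^M$ be conditionally independent of $(x,Y)$ given $D(\theta,h)$. Then

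$$\mathbb E\big((x-\hat x_s)\cdot u\big)^2\le K^2M\,\mathbb E\|C_s\|_F=o(M^2).$$

Consequently $\mathbb E|(x-\hat x_h)\cdot u|/M\le K\sqrt\Delta+o(1)$. Apply this first with $u$ a second replica, and then with $u=\hat x_h$. We obtain

$$\mathbb E\big|x^0\cdot x^1-|\hat x_h|^2\big|/M\le2K\sqrt\Delta+o(1).\tag{B1}$$

**Reduction to the partition function.** Define

$$\ell_e(x')=\int e^{-(y_e-\lambda v\cdot x'/\sqrt M)^2/2}\,P(dv\mid D_e),\qquad Z_s=\int e^{x'\cdot Y_s-s|x'|^2/2}\prod_{e\text{ kept}}\ell_e(x')\,P_{\rm pri}^{\otimes M}(dx').$$

Itô's formula gives $d\log Z_s=\frac12|\hat x_s|^2ds+\hat x_s\cdot d\tilde B_s$, where $\tilde B$ is the innovation Brownian motion. Hence

$$\mathbb E\Big|\frac{|\hat x_h|^2}M-\frac{2(\log Z_{h+\delta}-\log Z_h)}{\delta M}\Big|\le2K\sqrt\Delta+\frac{2K}{\sqrt{\delta M}}.\tag{B2}$$

By (B1) and (B2), it remains to show that $\mathbb E|\log Z_s-\mathbb E\log Z_s|=o(M)$.

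**Quenched fluctuations.** Fix $x\in[-K,K]^M$. Let $\langle\cdot\rangle$ be the average over any measure on $[-K,K]^M$ that is independent of $(v_e,D_e,\xi_e)$. Since $\ell_e\le1$, Jensen's inequality gives

$$\mathbb E\big(\log\langle\ell_e\rangle\big)^2\le\tfrac14\,\mathbb E\big\langle(y_e-\lambda v_e^1\cdot x'/\sqrt M)^4\big\rangle\le C.\tag{B3}$$

The last bound follows from sign symmetry and Khintchine's inequality. Apply the Efron–Stein inequality to the function nodes, using (B3), and the Gaussian Poincaré inequality to $B_s$. This gives ${\rm Var}(\log Z_s\mid x)\le CM$.

The function $G(x)=\mathbb E[\log Z_s\mid x]$ is invariant under permutations of the components. Suppose $|x-\tilde x|\le\epsilon\sqrt M$. Replacing $x$ by $\tilde x$ in $Y_s$ changes $\log Z_s$ by at most $sK\epsilon M$.

Next make the same replacement in the $y_e$, one at a time. Each step changes the law of $(D_e,y_e)$ by at most $C\epsilon$ in total variation. By (B3), it changes the expectation of $\log Z_s$ by at most $C\sqrt\epsilon$. Thus $|G(x)-G(\tilde x)|\le C\sqrt\epsilon\,M$.

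After sorting, two independent samples from the prior are at distance $o(\sqrt M)$ in probability. Hence $\mathbb E|G(x)-\mathbb EG(x)|=o(M)$. All the estimates are uniform over stars. ∎

## C Central limit theorem for a function node

We prove Lemma 2. Pass to a subsequence along which $m(\theta,h)Q_e\to u$.

Let $x^a$ be replicas given $D^{\setminus e}$, and let $v^a$ be replicas given $D_e$, for $a=0,\dots,n$. Index zero denotes the true vectors. The two arrays are independent.

The measurement $y_e$ is absent from $D(\theta,h)$ with probability $1-\theta$. So for $a\ne b$,

$$\mathbb E\big|x^a\cdot x^b/M-m(\theta,h)\big|\le\omega(\theta,h)/(1-\theta)\to0 .$$

The self-overlaps of $x^a$ and $v^a$ tend to one by the law of large numbers.

Apply an independent uniform signed permutation to the array $(v^a)$, which does not change its law. Condition on everything except the new signs. The vector with entries $\pi^a=\lambda v^a\cdot x^a/\sqrt M$ is then a sum of independent centred terms of size $O(M^{-1/2})$. Its covariance is

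$$\frac{\lambda^2}M\sum_\mu x_\mu^ax_\mu^b\,v_\mu^av_\mu^b .$$

By (A4), this tends in probability to $\lambda^2$ for $a=b$ and to $\lambda^2u$ otherwise. Lindeberg's theorem shows that $(\pi^a)$ converges in law to $(\lambda\sqrt u\,g+\lambda\sqrt{1-u}\,g^a)$, with independent standard Gaussians $g,g^0,\dots,g^n$.

Let $L\in(0,1]$ be the conditional density of $y_e$ given $D^{\setminus e}$, evaluated at $y_e$. With $\varphi$ the standard Gaussian density,

$$\mathbb EL^n=\mathbb E\prod_{a=1}^n\varphi(\pi^0+\xi_e-\pi^a).$$

All these moments converge, so $L$ converges in law to its counterpart in the Gaussian model. By (B3), $\log L$ is bounded in $L^2$. Therefore

$$H(y_e\mid D^{\setminus e})=-\mathbb E\log L\to\tfrac12\log\big(2\pi\mathrm e(1+\lambda^2(1-u))\big)=H_0-\Psi(u).\qquad∎$$
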